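# What the Tolerance Cleans: A Sharp Recovery Threshold for the Smoothed Lagrangian Method in Data Hyper-Cleaning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu's smoothed first-order Lagrangian method (SLM) replaces lower-level optimality by a constraint with a tolerance $\delta>0$. Its Polyak-Łojasiewicz (PŁ) assumption is motivated by overparametrization, and its main application is data hyper-cleaning. Yet a model that interpolates its training labels ignores the sample weights. We ask whether SLM cleans anything in this regime. For the squared loss and linear features, we show that it does, and that the tolerance is responsible. With small step-sizes, SLM follows a path that corrects any $k$ adversarial labels up to an error $\mathcal O(\sqrt\delta)$, provided a restricted isometry constant of the data satisfies $\rho_s<\sqrt{1-k/s}$. For every fixed ratio $s/k\ge4/3$ this threshold is sharp, and it equals the sharp threshold of $\ell_1$ decoding. As $\delta\to0$, the path becomes a new forward greedy algorithm. This algorithm recovers every $k$-sparse vector in fewer than $2k$ selections when $\rho_{2k}<1/\sqrt2$, which improves the known conditions for greedy and thresholding methods.

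## 1 Introduction

We study the tolerance-constrained problem of Lu [1] on the data hyper-cleaning task:

$$\min_{x\in\mathcal X,\,y} f(y)\quad\text{s.t.}\quad g(x,y)-g^*(x)\le\delta,\qquad g(x,y)\triangleq\frac12\sum_{i=1}^m\sigma(x_i)(Ay-b)_i^2. \tag{1}$$

Here $y\in\mathbb R^d$ is the model, $f$ is the validation loss, $\sigma$ is the sigmoid, and $g^*(x)\triangleq\min_y g(x,y)$. The rows of $A$ are the training features, and some of the labels $b_i$ are corrupted. The model is overparametrized: $A$ has rank $m$. Hence $g(x,\cdot)$ satisfies the PŁ condition and $g^*\equiv0$.

For $\delta=0$, we obtain the bilevel optimization (BO) problem

$$\min_y f(y)\quad\text{s.t.}\quad Ay=b. \tag{2}$$

The weights have disappeared, and every wrong label is fitted.

For $\delta>0$, the opposite happens. At a Karush-Kuhn-Tucker (KKT) point with $x$ interior to $\mathcal X$, stationarity in $x$ forces the multiplier or the residual $Ay-b$ to vanish. If the residual vanishes, the constraint is slack and the multiplier vanishes too. Thus $y$ minimizes $f$. Conversely, every minimizer of $f$ is feasible once the weights are small enough. So the KKT conditions ignore the training labels altogether.

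Convergence to a KKT point therefore says nothing about cleaning. This leads to our question: *when the model interpolates, which solution does SLM move toward, and when is it the clean one?*

**Table 1:** Conditions for recovering every $k$-sparse vector, where $\rho_s$ is the restricted isometry constant of order $s$, and OMP is orthogonal matching pursuit.

| Algorithm | Type | Condition | Selections |
|---|---|---|---|
| $\ell_1$ minimization [8] | linear program | $\rho_s<\sqrt{1-k/s}$, $s\ge4k/3$ | – |
| OMP [9] | forward greedy | $\rho_{k+1}<1/\sqrt{k+1}$ | $k$ |
| OMP [10] | forward greedy | $\rho_{31k}<1/3$ | $30k$ |
| OMP with replacement [11] | swapping | $\rho_{2k}<0.499$, $\rho_2<0.002$ | – |
| Hard thresholding pursuit [12] | thresholding | $\rho_{3k}<1/\sqrt3$ | – |
| Iterative hard thresholding [13] | thresholding | $\rho_{3k}<0.618$ | – |
| **Path of SLM** (Theorem 2) | primal-dual | $\rho_s<\sqrt{1-k/s}$, any $s>k$ | – |
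| **Budget pursuit** (Theorem 4) | forward greedy | $\rho_s<\sqrt{1-k/s}$, any $s>k$ | $\le k/(1-\rho_s^2)<s$ |

### 1.1 Related Work

**Data Hyper-Cleaning.** Hyper-cleaning [2] is a standard benchmark for BO. The guarantees for relaxed and penalized formulations mostly concern stationarity [1, 3, 4]. Xiao and Chen [5] prove global convergence of a penalty method for overparametrized linear hyper-cleaning. Their analysis requires the penalized minimizers in $y$ to be independent of the weights, which excludes the effect studied here. The insensitivity of interpolating models to reweighting is known [6].

**Sparse Recovery.** Candès and Tao [7] reduced the correction of sparse errors to sparse recovery under a restricted isometry condition. Cai and Zhang [8] found the sharp condition for $\ell_1$ minimization. Our counterexample uses their family of matrices. To our knowledge, no forward greedy or thresholding method has been shown to reach their threshold.

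**Adaptive Weights.** The closest technique is that of Axiotis and Sviridenko [14]. They add a weighted $\ell_2$ regularizer to hard thresholding, decrease its weights by a rule of the same form as (9) below, and compare the weight lost on and off the true support. We use this counting idea. Their analysis uses sparsity $(128\kappa+2)k$ for restricted condition number $\kappa$, and it gives an objective-value guarantee that we do not claim. For exact recovery, our count is $(\kappa+1)^2k/(4\kappa)$.

Inverse scale space methods [15] and diagonal networks with vanishing initialization [16] also activate coordinates one at a time. They accumulate signed correlations and may drop coordinates again. Our limit accumulates squared correlations and never drops one, in the manner of primal-dual covering algorithms [17].

### 1.2 Main Contributions of This Work

▶ We identify the path followed by SLM on (1) with small step-sizes, including its dual update and its smoothing sequences.

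▶ We prove that this path corrects adversarial labels of arbitrary size when $\rho_s<\sqrt{1-k/s}$, and that the threshold is sharp. For mildly overparametrized Gaussian features, $\mathcal O(k\log(m/k))$ validation samples suffice.

▶ We show that the path converges to a forward greedy algorithm as $\delta\to0$. One guarantee for this algorithm contains both the sharp OMP condition ($s=k+1$) and the sharp $\ell_1$ condition ($s\ge4k/3$).

The proofs are in Section 5 and the supplementary material.

**Notations:** We write $\sigma_i=\sigma(x_i)$, and $\odot$ is the entrywise product. The vector $v_U$ agrees with $v$ on $U$ and is zero elsewhere. The matrix $G_{UU}$ is a principal submatrix, and $\|v\|_{(s)}\triangleq\max_{|U|\le s}\|v_U\|$.

## 2 The Cleaning Path of SLM

We recall the three layers of SLM [1, Algorithm 1] and describe the role of each in (1). Throughout, $f$ is a convex quadratic satisfying A1 of Section 3.1.

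### 2.1 Bottom-Layer

At iteration $j$, gradient descent on $g(x^j,\cdot)$ returns a point $u^{j+1}$. Since $g^*\equiv0$ and $\|\nabla_xg(x,u)\|_1\le g(x,u)$, this layer contributes only a small error.

### 2.2 Medium-Layer

The multiplier, the model and its proximal center are updated by

$$\begin{aligned}
\lambda^{j+1}&=\mathcal P_{[0,\Lambda]}\big[\lambda^j+\tau\big(g(x^j,y^j)-g(x^j,u^{j+1})-\delta\big)\big],\\
y^{j+1}&=y^j-\alpha\big(\nabla f(y^j)+\lambda^{j+1}\nabla_yg(x^j,y^j)+p(y^j-z^j)\big),\\
z^{j+1}&=z^j+\beta(y^{j+1}-z^j).
\end{aligned}\tag{3}$$

To describe their target, we express the validation loss through the training residual:

$$F(r)\triangleq\min\{f(y):Ay-b=r\},\qquad \varphi_\delta(x)\triangleq\min\Big\{F(r):\sum_i\sigma_ir_i^2\le2\delta\Big\}.$$

The minimizer defining $F(r)$ is unique and affine in $r$. So $F$ is a convex quadratic, and we denote its Hessian by $G$. The function $\varphi_\delta$ is continuous.

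On the open set $\Omega\triangleq\{x:\varphi_\delta(x)>\min F\}$, the constraint is active and its multiplier $\lambda(x)$ is positive. The Lagrangian is then strongly convex in $y$, and $\nabla_yg\ne0$ at its minimizer $y(x)$. Hence $y(x)$ and $\lambda(x)$ are unique, and they are smooth by the implicit function theorem. With $r=Ay(x)-b$, the optimality conditions read

$$\nu\triangleq-\nabla F(r)=\lambda\,\sigma\odot r,\qquad\sum_i\sigma_ir_i^2=2\delta. \tag{4}$$

Moreover, $\nabla\varphi_\delta(x)=\lambda(x)\nabla_xg(x,y(x))$.

### 2.3 Top-Layer

The weights and their proximal center are updated by

$$\begin{aligned}
x^{j+1}&=\mathcal P_{\mathcal X}\big[x^j-\eta\big(\lambda^{j+1}(\nabla_xg(x^j,y^{j+1})-\nabla_xg(x^j,u^{j+1}))+p(x^j-w^j)\big)\big],\\
w^{j+1}&=w^j+\beta(x^{j+1}-w^j).
\end{aligned}\tag{5}$$

We start from $x=0$ and assume $0\in\Omega$. This holds for all small $\delta$ unless $\nabla F(0)=0$.

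The *cleaning path* is the gradient flow of $\varphi_\delta$ with its speed divided by $\delta\lambda(x)$:

$$\dot x_i=-\frac{\sigma_i(1-\sigma_i)r_i^2}{2\delta},\qquad x(0)=0. \tag{6}$$

Let $[0,T^*)$ be its maximal interval of existence in $\Omega$. Along the path, $\sigma_i\le1/2$, $\|\dot x\|_1\le1$, and $F(r(t))$ is nonincreasing.

We will track the *odds* $o_i\triangleq e^{x_i}=\sigma_i/(1-\sigma_i)$. Their limit as $\delta\to0$ is described by the following algorithm.

**Algorithm 1** Budget Pursuit

**Initialization:** $o=(1,\dots,1)$, $Z=\emptyset$, stopping level $\epsilon\ge0$, order $s$

1. Let $r^Z$ minimize $F$ over vectors supported in $Z$, and set $\nu^Z=-\nabla F(r^Z)$.
2. If $\|\nu^Z\|_{(s)}\le\epsilon$, return $r^Z$.
3. Set $o\leftarrow o-c\,\nu^Z\odot\nu^Z$, with the largest $c$ that keeps $o\ge0$.
4. Set $Z\leftarrow\{i:o_i=0\}$ and go to line 1.

*Remark 1.* The vector $\nu^Z$ does not depend on the choice of $r^Z$, and it vanishes on $Z$. So every update enlarges $Z$. OMP selects the largest current correlation. Algorithm 1 instead selects the first coordinate whose accumulated squared correlation exhausts a unit budget. It applies to any least-squares objective $F$.

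## 3 Theoretical Recovery Results

### 3.1 Assumptions

**A1. (Interpolation and coercivity)** $A$ has rank $m$. The function $f$ is a convex quadratic that is bounded below, and its Hessian $Q$ satisfies $Q+A^\top A\succ0$.

**A2. (Sparse corruption)** The uncorrupted labels are $Ay^\circ$. The vector $r^\circ\triangleq Ay^\circ-b$ has support $S$ of size $k\ge1$.

**A3. (Restricted isometry)** For an integer $s\in(k,m]$ and some $\rho<1$, we have $(1-\rho)I\preceq G_{UU}\preceq(1+\rho)I$ whenever $|U|=s$.

**Threshold Condition.** The constant in A3 satisfies

$$\rho<\sqrt{1-k/s}. \tag{7}$$

Equivalently, $\rho^2k<(1-\rho^2)(s-k)$. We may then fix a margin $\omega\in(0,1/3]$ with

$$(\rho+\omega)^2k\le(1-\omega)^2(1-\rho^2)(s-k). \tag{8}$$

We also set $H\triangleq\max\{1,\|G\|\}$ and define the noise level $\zeta\triangleq\|\nabla F(r^\circ)\|_{(s)}$.

*Remark 2.* Rescaling $f$ does not change the path, so A3 only bounds the restricted condition number by $\kappa=(1+\rho)/(1-\rho)$. The positions, signs and sizes of the corruptions are arbitrary. If $y^\circ$ minimizes $f$, then $\zeta=0$, and $y(x)-y^\circ$ is a fixed linear function of $r-r^\circ$. In that case, recovering $r^\circ$ recovers the model.

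### 3.2 Recovery Guarantees of SLM

**Theorem 1.** *(SLM Follows the Path)* Assume A1, and fix $\delta,p>0$ and $t_1\in(0,T^*)$. Let $\Gamma=x([0,t_1])$. Suppose that $\mathcal X$ is convex and compact, that $\Gamma$ lies in its interior, and that $\Lambda>\max_\Gamma\lambda(x)$. Let $\xi$ be the gradient flow of $\varphi_\delta$ from $0$, and let $\theta_1$ be the time in which it traverses $\Gamma$.

Run (3) and (5) from $x^0=w^0=0$ and any fixed $y^0$, $z^0$ and $\lambda^0\in[0,\Lambda]$. Take $\alpha=\beta=\tau=h$ and $\eta=h^2$, and run the bottom layer until $g(x^j,u^{j+1})\le h$. Then, as $h\to0$,

$$\max_{j\le\theta_1/h^2}\|x^j-\xi(jh^2)\|=\mathcal O(\sqrt h).$$

Moreover, for every $x\in\Gamma$, some iterate $(x^j,y^j)$ is within $\mathcal O(h^{1/4})$ of $(x,y(x))$.

**Theorem 2.** *(Recovery below the Threshold)* Assume A1-A3 and (8). Let

$$\epsilon\ge\frac{3e_0}{\omega(1-\rho)},\qquad e_0\triangleq\zeta+\sqrt{8H\delta/\omega},$$

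and let $T_\epsilon$ be the first time at which $\|\nu(t)\|_{(s)}\le\epsilon$. Then $T_\epsilon<T^*<\infty$, and the following hold.

1. $\|r(T_\epsilon)-r^\circ\|\le2\epsilon/(1-\rho)$.
2. At time $T_\epsilon$, every sample with $|r_i^\circ|\ge4\epsilon/(1-\rho)$ has weight at most $8\delta/(r_i^\circ)^2$. The number of clean samples with $o_i\le\omega$ is at most
$$\frac{(\rho+\omega)^2k}{(1-\omega)(1-\rho^2)}\le(1-\omega)(s-k).$$
3. If $\zeta=0$, no early stopping is needed. For the smallest admissible $\epsilon$, we have $\|r(t)-r^\circ\|\le C_0\sqrt\delta$ on all of $[T_\epsilon,T^*)$, where $C_0$ depends only on $\rho,\omega,H$.

*Remark 3.* With the smallest admissible $\epsilon$, the error is $\mathcal O(\zeta+\sqrt\delta)$, regardless of the size of the corruptions. The constant $C_0$ produced by our proof of part 3 is exponential in $H$. To transfer these results to SLM by Theorem 1, $\mathcal X$ must allow the small weights that the path reaches. This is unavoidable: for a fixed compact $\mathcal X$, every feasible residual is $\mathcal O(\sqrt\delta)$.

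**Theorem 3.** *(Sharpness)* Let $\chi\ge4/3$ and $\sqrt{1-1/\chi}<\rho<1$. There is $c>0$ such that, for all large $k$, some instance has the following properties. It satisfies A1-A3 with $s=\lceil\chi k\rceil$, $\zeta=0$ and $r^\circ=\mathbf 1_S$. For every $\delta$ with $0\in\Omega$ and every $t<T^*$, all corrupted samples have weight at least $c$, and

$$\|r(t)-r^\circ\|\ge\sqrt k-\sqrt{2\delta/c}.$$

**Theorem 4.** *(Vanishing Tolerance)*

1. Assume A1 and $\nabla F(0)\neq0$. Run Algorithm 1 with $\epsilon=0$, and join its successive vectors $o$ by segments. Parametrize both this polygon and the odds along (6) by $\ell_1$ arc length. If the polygon has length $L$, then the odds converge to it uniformly on compact subsets of $[0,L)$ as $\delta\to0$.
2. Assume A1-A3 and (8), and let $\epsilon\ge3\zeta/(\omega(1-\rho))$. Algorithm 1 stops with $|Z|<s$ and $\|r^Z-r^\circ\|\le2\epsilon/(1-\rho)$. If $\zeta=\epsilon=0$, it returns $r^\circ$ exactly, with
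$$|Z|\le\frac{k}{1-\rho^2}=\frac{(\kappa+1)^2}{4\kappa}\,k.$$

**Corollary 1.** *(Gaussian Features)* Let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and let $f(y)=\frac12\|B(y-y^\circ)\|^2$. Suppose that $2k\le m$ and

$$q\triangleq\min\{d-m,\;n+m-d\}\ge800\,k\log\frac{em}{2k}.$$

With probability at least $1-4e^{-q/400}$, after rescaling $f$, A1, A3 and (7) hold with $s=2k$. On this event, Theorems 2 and 4 apply with $\zeta=0$ to all corruptions of $k$ labels simultaneously.

*Remark 4.* One may take $d=m+q$ and $n=2q$. When $q\ll m$, the validation set alone leaves most directions of $y^\circ$ undetermined, and (1) with $\mathcal X=\mathbb R^m$ has many wrong global minimizers. The path nevertheless ends within $\mathcal O(\sqrt\delta)$ of the true model.

## 4 Proof Sketch

### 4.1 Budget Lemmas

The sigmoid gives each sample a finite budget, which is spent at a rate proportional to $\nu_i^2$.

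**Lemma 1.** *(Budget Identity)* Under A1, with $c(t)\triangleq1/(2\delta\lambda(x(t))^2)$,

$$\dot o_i=-\frac{\sigma_i^2r_i^2}{2\delta}=-c(t)\nu_i^2,\qquad\text{so}\qquad\int_0^tc\,\nu_i^2=1-o_i(t)\le1. \tag{9}$$

**Lemma 2.** *(Termination)* Under A1, let $\bar r$ be a minimizer of $F$ with $\bar k$ nonzero entries. Then, for every $t<T^*$,

$$T^*-t\le\bar k\sum_i\frac{o_i(t)\bar r_i^2}{2\delta}.$$

Moreover, $\nu(t)\to0$ as $t\to T^*$.

### 4.2 Dual Cone Bound

The next lemma compares the spending of clean and corrupted samples. Its sign hypothesis holds along the path by (4). It also holds in Algorithm 1, where $\nu_i^Zr_i^Z=0$.

**Lemma 3.** *(Dual Cone Bound)* Assume A1-A3. Let $r$ and $\nu=-\nabla F(r)$ satisfy $\nu_ir_i\ge0$ for all $i$. Let $C$ be a set of $s-k$ clean indices, $U=S\cup C$, and $e\triangleq\zeta+\sqrt{2H}\|r_{U^c}\|$. Then

$$\sqrt{1-\rho^2}\,\|\nu_C\|\le\rho\|\nu_S\|+e, \tag{10a}$$

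$$(1-\rho)\|r-r^\circ\|\le\|\nu_S\|+2e, \tag{10b}$$

$$(1-\rho)\|\nu\|_{(s)}\le2\|\nu_S\|+3e. \tag{10c}$$

The corrupted samples can spend at most $k$ in total. If $e$ is negligible, (10a) lets $C$ spend at most $\rho^2k/(1-\rho^2)$. Condition (7) says precisely that this is less than its total budget $s-k$.

## 5 Examples

### 5.1 Toy Example (Proof of Theorem 3)

Let $a=\sqrt{\chi/(\chi-1)}-1\in(0,1]$, and fix $\theta<1$ close to $1$. Put $k'=\lfloor\theta k/a\rfloor$, $m=k+k'$, and $S=\{1,\dots,k\}$. Following [8], define

$$v=(\mathbf 1_k,-a\mathbf 1_{k'}),\qquad G=\gamma\big(I-vv^\top/\|v\|^2\big).$$

Take $A=I$, $b=-\mathbf 1_S$, $y^\circ=0$ and $f(y)=\frac12y^\top Gy$. Then A1 and A2 hold, and $\zeta=0$.

For $|U|=s$, the eigenvalues of $G_{UU}$ are $\gamma$ and $\gamma(1-\|v_U\|^2/\|v\|^2)$. Since $a\le1$, we have $\|v_U\|^2\le k+a^2(s-k)$. The restricted condition number is therefore at most

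$$\frac{k+a^2k'}{a^2(k'-s+k)}\;\xrightarrow{k\to\infty}\;\frac{1+\theta a}{\theta a-a^2(\chi-1)}.$$

At $\theta=1$, the denominator is positive, and the limit equals $(1+\rho_*)/(1-\rho_*)$ with $\rho_*=\sqrt{1-1/\chi}$. So, for $\theta$ close to $1$ and $k$ large, we have $s<m$, and A3 holds for a suitable $\gamma>0$.

The instance is invariant under permutations within each of the two blocks. By uniqueness of the path and of $y(x)$, the vector $\nu(t)$ is constant on each block. It also lies in the range of $G$, so it is orthogonal to $v$. For $i\in S$ and $l\notin S$, this gives $k\nu_i=ak'\nu_l$, and hence $|\nu_i|\le\theta|\nu_l|$.

By (9), $1-o_i\le\theta^2$. Thus $\sigma_i\ge c\triangleq(1-\theta^2)/2$ on $S$. Feasibility gives $\|r_S\|\le\sqrt{2\delta/c}$, and the theorem follows. ∎

### 5.2 Data Hyper-Cleaning with Gaussian Features (Proof of Corollary 1)

Let the columns of $N$ be an orthonormal basis of $\ker A$. Almost surely, $A$ has rank $m$ and $BN$ has rank $d-m$, which gives A1. Minimizing over $\ker A$ yields

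$$F(r)=\tfrac12\|PBA^+(r-r^\circ)\|^2,$$

where $P$ projects onto the orthogonal complement of the range of $BN$. This complement has dimension $q_1=n+m-d$.

Given $A$, the matrices $BN$ and $BA^+$ are independent. The rows of $BA^+$ are independent Gaussians with covariance $\Sigma=(AA^\top)^{-1}$. Fix $U$ with $|U|=2k$. Then $\Sigma_{UU}^{-1/2}G_{UU}\Sigma_{UU}^{-1/2}$ is a standard Wishart matrix with $q_1$ degrees of freedom.

By the Schur complement formula, $(\Sigma_{UU})^{-1}$ is the Gram matrix of the rows of $A$ in $U$, projected off the span of the other rows. It is therefore standard Wishart with $q_2=d-m+2k$ degrees of freedom.

The singular values of a $q'\times2k$ standard Gaussian matrix lie within $\sqrt{2k}+t$ of $\sqrt{q'}$ with probability at least $1-2e^{-t^2/2}$ [18]. Apply this with $q'\in\{q_1,q_2\}$ and $t=\sqrt{q'}/10$. Since $q'\ge200k$, both Wishart matrices have spectrum in $q'[16/25,36/25]$, except with probability $4e^{-q/200}$. The spectrum of $G_{UU}$ then lies in $(q_1/q_2)[4/9,9/4]$.

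There are at most $(em/2k)^{2k}\le e^{q/400}$ sets $U$. A union bound and a rescaling give A3 with $\rho=65/97<1/\sqrt2$. ∎

## 6 Concluding Remarks

For an interpolating model, neither the exact BO problem nor the interior KKT conditions of its relaxation distinguish clean labels from corrupted ones. The trajectory of SLM does. With a positive tolerance, it acts as a decoder whose worst-case restricted isometry threshold equals that of $\ell_1$ minimization.

These results cover the squared loss, linear features and small step-sizes. They do not cover the neural network experiments of [1]. We also do not claim that (7) is sharp for $s<4k/3$.

# Supplementary Material

## A Preliminaries

### A.1 Proof of Lemma 1

Multiply (6) by $o_i$ and use $o_i(1-\sigma_i)=\sigma_i$. Then substitute $\sigma_ir_i=\nu_i/\lambda$ from (4). ∎

### A.2 Proof of Lemma 2

Convexity gives $\langle\nu,\bar r-r\rangle\ge0$. By (4), this means $\sum_i\sigma_ir_i\bar r_i\ge2\delta$. Let $E=\sum_io_i\bar r_i^2/(2\delta)$. Lemma 1 and the Cauchy-Schwarz inequality give

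$$\dot E=-\frac1{4\delta^2}\sum_i(\sigma_ir_i\bar r_i)^2\le-\frac1{\bar k}.$$

Since $E\ge0$, the bound on $T^*$ follows.

The path has bounded speed, so it has a limit at $T^*$. By maximality, this limit is outside $\Omega$. Continuity of $\varphi_\delta$ gives $F(r(t))\to\min F$. Finally,

$$\|\nu\|^2\le2H\big(F(r)-\min F\big), \tag{11}$$

so $\nu\to0$. ∎

### A.3 Proof of Lemma 3

Since $G\succeq0$, every vector $v$ and every set $V$ with $|V|\le s$ satisfy

$$\|(Gv)_V\|^2\le\|G_{VV}\|\,v^\top Gv\le2\,v^\top Gv. \tag{12}$$

Now let $v=(r^\circ-r)_U$. Then $\nu=Gv-Gr_{U^c}-\nabla F(r^\circ)$, and (12) gives $\|\nu-Gv\|_{(s)}\le e$. By A3 and (12),

$$\|\nu_U-v\|\le\rho\|v\|+e,\qquad\|\nu\|_{(s)}\le2\|v\|+e. \tag{13}$$

For $i\in C$ we have $v_i=-r_i$, so $\nu_iv_i\le0$. Therefore

$$\|\nu_U-v\|^2\ge\|\nu_S-v\|^2+\|\nu_C\|^2\ge(\|v\|-\|\nu_S\|)^2+\|\nu_C\|^2.$$

So the planar vector $(\|v\|-\|\nu_S\|,\|\nu_C\|)$ has length at most $\rho\|v\|+e$. Its inner product with the unit vector $(\rho,\sqrt{1-\rho^2})$ gives (10a). Its first coordinate gives

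$$(1-\rho)\|v\|\le\|\nu_S\|+e.$$

Combining this with $\|r_{U^c}\|\le e$ proves (10b). Combining it with (13) proves (10c). ∎

## B Convergence Analysis (Proof of Theorem 1)

Choose $\varrho>0$ so that the closed $2\varrho$-neighborhood of $\Gamma$ lies in $\Omega\cap\mathcal X$ and satisfies $\lambda(x)\le\Lambda$. On this set, $y(x)$, $\lambda(x)$ and $\nabla\varphi_\delta$ are Lipschitz, and $\lambda(x)$ is bounded away from zero.

We consider the iterations $j\le\theta_1/h^2$ before $x^j$ first leaves the $\varrho$-neighborhood. All constants are independent of $h$ and $j$.

**Step 1: the medium layer tracks its target.** Write $\bar y^j=y(x^j)$ and $\bar\lambda^j=\lambda(x^j)$. We use the classical saddle-point potential [19], with an extra term for $z$:

$$V^j=\|y^j-\bar y^j\|^2+p\|z^j-\bar y^j\|^2+(\lambda^j-\bar\lambda^j)^2,\qquad D^j=\|y^j-\bar y^j\|^2+\|y^j-z^j\|^2.$$

Suppose that $V^j\le M\triangleq\max\{V^0,\Lambda^2+2\}$. Then $y$, $z$ and $\lambda$ move by $\mathcal O(h)$. Since $w^j$ is a convex combination of $x^0,\dots,x^j$, the step in $x$ is $\mathcal O(h^2)$, and its projection is inactive. Hence $\bar y$ and $\bar\lambda$ move by $\mathcal O(h^2)$.

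Drop the index $j$ on the right, and put $\Delta=y-\bar y$. The dual projection is nonexpansive and fixes $\bar\lambda$, so

$$V^{j+1}\le V^j+2h\Big[-\langle\Delta,\nabla f(y)+\lambda\nabla_yg(x,y)\rangle+(\lambda-\bar\lambda)(g(x,y)-\delta)-p\|y-z\|^2\Big]+\mathcal O(h^2).$$

We have $\nabla f(\bar y)=-\bar\lambda\nabla_yg(x,\bar y)$ and $g(x,\bar y)=\delta$. Expanding the quadratics at $\bar y$, the bracket equals

$$-\Delta^\top\Big(Q+\frac{\lambda+\bar\lambda}2A^\top\operatorname{diag}(\sigma)A\Big)\Delta-p\|y-z\|^2.$$

By A1, there is $c>0$ such that

$$V^{j+1}\le V^j-chD^j+\mathcal O(h^2). \tag{14}$$

Also, $V^j\le\Lambda^2+(1+2p)D^j$. For small $h$, (14) thus gives $V^{j+1}\le V^j$ if $V^j\ge\Lambda^2+1$, and $V^{j+1}\le\Lambda^2+2$ otherwise. By induction, $V^j\le M$ throughout. Summing (14) and applying the Cauchy-Schwarz inequality, we obtain

$$\sum_jD^j=\mathcal O(1/h),\qquad h^2\sum_j\sqrt{D^j}=\mathcal O(\sqrt h). \tag{15}$$

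**Step 2: the multiplier error averages out.** From (5),

$$\|x^{j+1}-w^{j+1}\|\le(1-h)\|x^j-w^j\|+\mathcal O(h^2),$$

so $\|x^j-w^j\|=\mathcal O(h)$. Let $\psi(x)=\nabla_yg(x,y(x))\ne0$. The updates become

$$\begin{aligned}
x^{j+1}-x^j&=-h^2\lambda^{j+1}\nabla_xg(x^j,\bar y^j)+\mathcal O(h^2\sqrt{D^j}+h^3),\\
y^{j+1}-y^j&=-h(\lambda^{j+1}-\bar\lambda^j)\psi(x^j)+\mathcal O(h\sqrt{D^j}).
\end{aligned}$$

Define the Lipschitz matrix function $J(x)=\nabla_xg(x,y(x))\psi(x)^\top/\|\psi(x)\|^2$. Eliminating $\lambda^{j+1}$ gives

$$x^{j+1}-x^j=-h^2\nabla\varphi_\delta(x^j)+hJ(x^j)(y^{j+1}-y^j)+\mathcal O(h^2\sqrt{D^j}+h^3).$$

The sequence $y^j$ is bounded, and $J(x^j)$ has bounded total variation. By summation by parts, all partial sums of the middle term are $\mathcal O(h)$. With (15), this yields

$$x^j=-h^2\sum_{l<j}\nabla\varphi_\delta(x^l)+\mathcal O(\sqrt h),$$

up to and including a possible exit iteration.

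The points $\xi(jh^2)$ satisfy the same relation with error $\mathcal O(h^2)$. The discrete Grönwall inequality gives $\|x^j-\xi(jh^2)\|=\mathcal O(\sqrt h)$. In particular, no exit occurs for small $h$.

Finally, by (15), every window of $\lceil h^{-3/2}\rceil$ iterations contains one with $D^j=\mathcal O(\sqrt h)$. Within such a window, $x^j$ moves by $\mathcal O(\sqrt h)$. This proves the last claim. ∎

## C Theoretical Recovery Results

Throughout this section, $\ell\triangleq s-k$.

### C.1 Proof of Theorem 2

Lemma 2 gives $T_\epsilon<T^*<\infty$. Let $\mathcal D_t=\{i\notin S:o_i(t)\le\omega\}$. This set is initially empty and increases with $t$.

**Step 1: comparing the spending.** Let $t<T_\epsilon$, and let $C\supseteq\mathcal D_t$ be a set of $\ell$ clean indices. Outside $U=S\cup C$, we have $\sigma_i\ge o_i/2>\omega/2$. Feasibility gives $\|r_{U^c}\|^2\le4\delta/\omega$, so $e\le e_0$ in Lemma 3. By (10c) and $\omega\le1/3$,

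$$2\|\nu_S\|\ge(1-\rho)\epsilon-3e_0\ge2e_0/\omega.$$

Thus $e\le\omega\|\nu_S\|$, and (10a) gives

$$\|\nu_C\|^2\le\frac{(\rho+\omega)^2}{1-\rho^2}\|\nu_S\|^2. \tag{16}$$

**Step 2: counting the clean samples that are lost.** Let $t'$ be the smaller of $T_\epsilon$ and the first time at which $|\mathcal D_t|\ge\ell$. The set $\bigcup_{t<t'}\mathcal D_t$ has fewer than $\ell$ elements and is contained in $\mathcal D_{t'}$. Extend it to a set $C$ of $\ell$ clean indices with

$$|C\cap\mathcal D_{t'}|=\min\{\ell,|\mathcal D_{t'}|\}.$$

Inequality (16) holds for this one set $C$ at all times $t<t'$. Multiply it by $c(t)$ and integrate. By (9) and (8),

$$(1-\omega)\min\{\ell,|\mathcal D_{t'}|\}\le\sum_{i\in C}(1-o_i(t'))\le\frac{(\rho+\omega)^2k}{1-\rho^2}\le(1-\omega)^2\ell.$$

Hence $|\mathcal D_{t'}|<\ell$, so $t'=T_\epsilon$. The same display gives the count in part 2.

**Step 3: the error at the stopping time.** At time $T_\epsilon$, apply (10b) with $C\supseteq\mathcal D_{T_\epsilon}$. This gives

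$$(1-\rho)\|r-r^\circ\|\le\epsilon+2e_0\le2\epsilon,$$

which is part 1. If $|r_i^\circ|\ge4\epsilon/(1-\rho)$, then $|r_i|\ge|r_i^\circ|/2$. The inequality $\sigma_ir_i^2\le2\delta$ completes part 2.

**Step 4: the rest of the path.** Let $\zeta=0$, so that $r^\circ$ minimizes $F$. For the smallest admissible $\epsilon$, part 1 reads $\|r(T_\epsilon)-r^\circ\|\le K\sqrt\delta$, where

$$K=\frac{6\sqrt{8H/\omega}}{\omega(1-\rho)^2}.$$

Since $o_i\le2\sigma_i\le1$, at time $T_\epsilon$ we have

$$\sum_i\frac{o_i(r_i^\circ)^2}{2\delta}\le\frac2\delta\sum_i\sigma_i\big(r_i^2+(r_i-r_i^\circ)^2\big)\le4+K^2.$$

By Lemma 2 and $\|\dot x\|_1\le1$, the remaining path has $\ell_1$ length at most $k(4+K^2)$.

Put $R=(4+K^2)/\omega^3$. At most $k\omega^3$ coordinates of $x$ decrease by more than $R$ after $T_\epsilon$, and $k\omega^3\le\omega\ell$ by (8). Together with Step 2, this shows that at most $\ell$ clean samples ever have odds at most $\omega'\triangleq\omega\exp(-R)$. Choose $C$ to contain them. Then $e\le\sqrt{8H\delta/\omega'}$ along the whole path.

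For $t\ge T_\epsilon$, (12) and the monotonicity of $F(r(t))$ give

$$\|\nu_S\|^2\le2(r-r^\circ)^\top G(r-r^\circ)\le2HK^2\delta.$$

Substituting these two bounds into (10b) proves part 3. ∎

### C.2 Proof of Theorem 4

**Part 1.** We first show that there is a constant $C_G$ such that every $Z$ and $r$, with $\nu=-\nabla F(r)$, satisfy

$$\|\nu-\nu^Z\|\le C_G\big(\|\nu_Z\|+\|r_{Z^c}\|\big). \tag{17}$$

If $v$ is supported in $Z$ and $(Gv)_Z=0$, then $v^\top Gv=0$, and hence $Gv=0$. So $\|Gv\|$ is bounded by a constant times $\|(Gv)_Z\|$ for all $v$ supported in $Z$. Take $v=r_Z-r^Z$. Then

$$\nu-\nu^Z=-Gv-Gr_{Z^c},\qquad(Gv)_Z=-\nu_Z-(Gr_{Z^c})_Z,$$

and (17) follows.

Let $o^\delta(u)$, $0\le u<L_\delta\le m$, denote the odds in $\ell_1$ arc length. By Lemma 1,

$$\frac{do^\delta}{du}=-\frac{\nu\odot\nu}{\|\nu\|^2}. \tag{18}$$

Extend $o^\delta$ continuously to $[0,m]$ by keeping it constant after $L_\delta$. By the Arzelà-Ascoli theorem, every sequence $\delta\to0$ has a subsequence along which $L_\delta\to L_0$ and $o^\delta\to\bar o$ uniformly. The zero set $Z(u)$ of $\bar o(u)$ is increasing, right-continuous and piecewise constant.

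Let $I\subset[0,L_0)$ be a compact interval on which $Z(u)=Z$, and suppose that $\nu^Z\ne0$. The weights outside $Z$ stay bounded away from zero on $I$, so $r_{Z^c}=\mathcal O(\sqrt\delta)$ uniformly on $I$.

By (18), the integral $\int_I\|\nu_Z\|^2/\|\nu\|^2\,du$ is the decrease of $\sum_{i\in Z}o_i^\delta$ over $I$, which tends to zero. Moreover, $\nu$ is bounded uniformly in $\delta$, by (11) and $F(r)\le F(0)$. Hence $\nu_Z\to0$ in measure on $I$. By (17), $\nu\to\nu^Z$ in measure. Bounded convergence in (18) gives

$$\frac{d\bar o}{du}=-\frac{\nu^Z\odot\nu^Z}{\|\nu^Z\|^2}\quad\text{on }I.$$

This is the direction used in line 3 of Algorithm 1. By induction over the updates, $\bar o$ coincides with the polygon on $[0,\min\{L,L_0\}]$.

It remains to show that $L_0\ge L$. Apply (17) with $Z=Z(L_0)$, first letting $u\to L_\delta$ and then $\delta\to0$. The first limit sends $\nu$ to zero by Lemma 2. The second sends $r_{Z^c}$ to zero by feasibility. Hence $\nu^{Z(L_0)}=0$, which cannot happen on the polygon before its end. So $L_0\ge L$. All subsequential limits agree on $[0,L]$, which proves part 1.

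**Part 2.** We show by induction that $|Z\setminus S|<\ell$. Suppose that this holds for the current set $Z$, and that an update produces $Z'$. Choose a set $C\supseteq Z\setminus S$ of $\ell$ clean indices with

$$|C\cap Z'|=\min\{\ell,|Z'\setminus S|\}.$$

All residuals used so far are supported in $S\cup C$, so Lemma 3 applies to each of them with $e=\zeta$. None of them passed the stopping test. The argument of Step 1 in Section C.1, with $e_0=\zeta$, therefore gives (16) for each.

Multiply these inequalities by the corresponding constants $c$ from line 3 and add them. Every index in $Z'$ has spent exactly one unit, and $S$ has spent at most $k$. Thus

$$\min\{\ell,|Z'\setminus S|\}\le\frac{(\rho+\omega)^2k}{1-\rho^2}<\ell. \tag{19}$$

This completes the induction. Since every update enlarges $Z$, the algorithm stops with $|Z|<s$. At that point, (10b) gives

$$(1-\rho)\|r^Z-r^\circ\|\le\epsilon+2\zeta\le2\epsilon.$$

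If $\zeta=\epsilon=0$, the output is therefore $r^\circ$. In this case (10a) holds with $e=0$, so $\omega$ can be replaced by $0$ in (19). Hence

$$|Z|\le k+\frac{\rho^2k}{1-\rho^2}=\frac k{1-\rho^2}.\qquad∎$$
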